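\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\CalDist}{\mathsf{CalDist}}
\newcommand{\LowerCalDist}{\mathsf{LowerCalDist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
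\allowdisplaybreaks

\title{Sharp Time-Uniform Lower Bounds for\\ Online Smooth Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much smooth calibration error an adversary can force at all horizons simultaneously in sequential binary prediction. At a single horizon $T$, the answer is $\Theta(\sqrt T)$ \citep{qiao2024,ji2026}. We show that this lower bound cannot be made uniform in time, and we determine exactly how much is lost. For every regular rate $g$, an adversary can keep the error above $g(t)$ at all large $t$ if and only if $\sum_t g(t)/t^{3/2}<\infty$. Thus $\sqrt t/(\ln t)^{1+\epsilon}$ can be forced almost surely against every randomized forecaster, while one deterministic forecaster has error $o(\sqrt t/\ln t)$ along a subsequence of horizons on every outcome sequence. For finite games we find the exact constant: the largest $\kappa$ for which a fixed sequence can force expected error $\kappa\sqrt t$ at every $t\le T$ is $(c_*+o(1))/\ln T$, where $c_*=\pi^{3/2}/(8\sqrt2)\approx0.492$. The upper and lower bounds come from a single update rule, which serves both as the adversary and as the forecaster.
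\end{abstract}

\section{Introduction}

We consider online forecasting of binary events in the model of \citet{foster1998}. In round $t$, a forecaster announces $p_t\in[0,1]$ while an adversary chooses $x_t\in\{0,1\}$. The \emph{smooth calibration error} \citep{kakade2008} of the first $t$ rounds is
\[
\smCE_t=\sup_{f\in\cF}\sum_{s=1}^t f(p_s)(x_s-p_s),
\]
where $\cF$ consists of the $1$-Lipschitz functions $f:[0,1]\to[-1,1]$.

When the horizon $T$ is fixed in advance, the minimax rate is known. \citet{qiao2024} proved an $O(\sqrt T)$ upper bound and an $\Omega(T^{1/3})$ lower bound, and \citet{ji2026} raised the lower bound to $9\sqrt T/155$. Restarting at powers of two makes the upper bound valid at all horizons. The lower bound has no such extension: its adversary is tuned to one horizon, and it may switch to constant outcomes, after which the error need not grow.

The distinction matters whenever a forecaster can choose when its record is examined. Such a forecaster can let a large error build up, wait for outcomes that cancel it, and present its record at that moment. A lower bound at each prescribed horizon does not rule this out. We therefore ask:
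\begin{center}
\emph{Can an adversary force $\Omega(\sqrt t)$ smooth calibration error at all horizons $t$ at once?}
\end{center}

We show that it cannot, and we identify what it can force instead. In the infinite game, the answer is an integral test: a regular rate $g$ can be forced at all large horizons exactly when $\sum_t g(t)/t^{3/2}$ converges (Theorem~\ref{thm:test}). On a long window of horizons $n\le t\le N$, the best possible bound is
\[
\frac{c_*+o(1)}{\ln(N/n)}\sqrt t,\qquad c_*=\sqrt{2\pi}\int_{1/2}^1\sqrt{q(1-q)}\,dq=\frac{\pi^{3/2}}{8\sqrt2}
\]
(Theorem~\ref{thm:constant} and Corollary~\ref{cor:all}). In both results, the lower bound holds against randomized forecasters, and the upper bound is attained by a deterministic forecaster on every sequence. We also show that the logarithmic loss disappears if a small fraction of the horizons is exempted, or if the forecaster must keep its error $O(\sqrt t)$ at all times. Table~\ref{tab:rates} places the main results next to the known ones.

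\paragraph{Notation.}
We write $y_+=\max\{y,0\}$, and $\clip(y)$ for the point of $[0,1]$ nearest to $y$. We set $\sgn(y)=1$ for $y\ge0$ and $\sgn(y)=-1$ for $y<0$. The total mass of a measure $m$ is $\|m\|$. Integrals $\int_a^b$ are oriented.

\section{Related Work}

\paragraph{Calibration at a Fixed Horizon.}
For the $\ell_1$ calibration error, deterministic forecasters suffer linear error \citep{oakes1985}. For randomized forecasters, following \citet{qiao2021} and \citet{dagan2025}, \citet{noarov2026} characterized the minimax exponent and placed it between $0.58008$ and $0.60791$. For smooth calibration, the $O(\sqrt T)$ rate is attained by the deterministic forecaster of \citet{arunachaleswaran2025}. The work closest to ours is \citet{ji2026}, from which we take three ideas: an outcome mean that increases with the cumulative residual, affine tests, and the passage to oblivious adversaries by averaging the forecaster. To our knowledge, the smooth calibration error that can be forced at all horizons simultaneously has not been studied before.

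\paragraph{Time-Uniform Bounds and Integral Tests.}
Our series is the one in the test of \citet{dvoretzky1951} for the rate of escape of three-dimensional Brownian motion, although our proof does not use their result. Our update rule mixes the functions $e^{-\theta y-\theta^2v/2}$ over $\theta$, as in the method of mixtures of \citet{robbins1970}. These functions solve the backward heat equation, which \citet{harvey2020} used to find the optimal anytime regret for two experts. Controlling a cumulative error by passing it through a saturating function also appears in conformal prediction \citep{angelopoulos2023}.

\begin{table}[t]
\centering
\caption{Smooth calibration error that can be forced simultaneously on a set of horizons. The first row is due to \citet{ji2026} and \citet{qiao2024}; the other rows are proved here. The constant $\epsilon>0$ is arbitrary.}
\label{tab:rates}
\vspace{1ex}
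\begin{tabular}{lcc}
\toprule
Horizons & Can be forced & Cannot be forced\\
\midrule
One horizon $T$ & $9\sqrt T/155$ & $\omega(\sqrt T)$\\
All large $t$ & $\sqrt t/(\ln t)^{1+\epsilon}$ & $\epsilon\sqrt t/\ln t$\\
All $t\le T$, for large $T$ & $(c_*-\epsilon)\sqrt t/\ln T$ & $(c_*+\epsilon)\sqrt t/\ln T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The game runs over rounds $t=1,2,\ldots$. A forecaster $\cA$ draws a private seed $\xi$ and predicts $p_t=\cA_t(x_{<t};\xi)$. It is \emph{deterministic} if it ignores $\xi$. An \emph{adaptive} adversary draws $x_t$ from a distribution that depends on $(x_s,p_s)_{s<t}$. An \emph{oblivious} adversary is a fixed outcome sequence, and expectations on such a sequence are over $\xi$ alone. Throughout, we write
\[
d_t=x_t-p_t,\qquad S_t=\sum_{s\le t}d_s,\qquad Q_t=\sum_{s\le t}d_s^2 .
\]

\begin{definition}[Regular rate]
A function $g:\{1,2,\ldots\}\to(0,\infty)$ is a \emph{regular rate} if $g(t)$ is nondecreasing and $g(t)/t$ is nonincreasing.
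\end{definition}

After changing finitely many values, $\sqrt t/(\ln t)^\alpha$ is a regular rate for every $\alpha$.

\begin{remark}[Distance-based measures]\label{rmk:dist}
Let $\CalDist_t$ be the least $\ell_1$ change to $(p_s)_{s\le t}$ that makes it perfectly calibrated for $(x_s)_{s\le t}$. Let $\LowerCalDist_t$ be the relaxation in which each round may be split among finitely many new forecast values. For all outcomes and forecasts,
\begin{gather*}
\tfrac12\smCE_t\le\LowerCalDist_t\le2\,\smCE_t,\\
\LowerCalDist_t\le\CalDist_t\le\LowerCalDist_t+41t^{1/3}.
\end{gather*}
The first line is Theorem~7.3 of \citet{blasiok2023}, and the last inequality is due to \citet{wang2026}. We use these facts only for Corollary~\ref{cor:dist}.
\end{remark}

\section{Strategies and Time-Uniform Bounds}

Section~\ref{sec:rule} describes the rule used by both players. Sections~\ref{sec:infinite} and~\ref{sec:finite} apply it to infinite and finite games, and Section~\ref{sec:survive} gives two settings in which the rate $\sqrt t$ survives. All proofs are in Appendix~\ref{app:proofs}.

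\subsection{One Rule for Both Players}\label{sec:rule}

The rule, given in Algorithm~\ref{alg:rule}, maintains a nondecreasing curve $P_t:\RR\to\RR$ and computes $q_{t+1}=P_t(S_t)$. The adversary uses $q_t$ as the mean of the outcome. The forecaster uses it as the prediction.

\paragraph{A Common Cost.}
The active phase of the adversary of \citet{ji2026} corresponds to the fixed line $P_t(y)=1/2+\lambda y$. Up to a martingale term, it gives an affine test a score of at least $\lambda Q_t/2$. Our starting point is that this score is also an \emph{upper} bound. For suitable moving curves there is a cost $C_t$ such that an adversary following the curves forces $\smCE_t\ge C_t-O(1)$, while a forecaster following them guarantees $\smCE_t\le C_t+|S_t|$. The reason is that, along a monotone curve, no Lipschitz test accumulates error faster than an affine one. The two bounds meet whenever the residual returns to zero.

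\paragraph{Flattening the Curve.}
A fixed line can have cost linear in $t$, so the curve must flatten near zero as time passes. When $S_t>0$, we flatten it by raising its lower part on the positive half-line, and we do the opposite when $S_t<0$. The curve is a mixture of exponential components indexed by $\theta\in(0,1]$. For an exponential shape, the costs of moving along the curve and of flattening it add up to an amount that is essentially independent of $S_t$.

\paragraph{The Budget.}
Each unit of weight on component $\theta$ moves $q_t$ by at most one, and produces a cost of about $1/\theta$ by time $1/\theta^2$. An adversary must keep $q_t$ in $[0,1]$, so we give it total weight at most $1/2$, to be shared among all time scales. A forecaster benefits from exceeding this weight. If its residual stays positive, its curve reaches $1$ at a finite point, and the residual cannot grow beyond that point.

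\begin{algorithm}[t]
\caption{Moving-Curve Rule}\label{alg:rule}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a Borel measure $m$ on $(0,1]$ with $\int\theta\,m(d\theta)<\infty$, and a cutoff $k\in[1,\infty]$
\STATE For all $\theta$, set $V_0^\theta=0$, $D_0^\theta=1$, $b_0^\theta=0$. For every $t\ge0$, the curves are
\[
P_t^\theta(y)=b_t^\theta+D_t^\theta\sgn(y)\big(1-e^{-\theta|y|}\big),\qquad P_t(y)=\frac12+\int P_t^\theta(y)\,m(d\theta)
\]
\FOR{$t=1,2,\ldots$}
\STATE $q_t\gets P_{t-1}(S_{t-1})$
\STATE \textbf{As the adversary $\cB(m,k)$} (requires $\|m\|\le1/2$): draw $x_t\sim\mathrm{Bernoulli}(q_t)$
\STATE \textbf{As the forecaster $\cA(m)$} (uses $k=\infty$): predict $p_t=\clip(q_t)$
\STATE Observe the other player's move and compute $d_t$ and $S_t$
\STATE For all $\theta$, set $v_t^\theta\gets d_t^2$ if $\theta|S_t|\le k$, and $v_t^\theta\gets1$ otherwise
\STATE $V_t^\theta\gets V_{t-1}^\theta+v_t^\theta$;\quad $D_t^\theta\gets\exp(-\theta^2V_t^\theta/2)$;\quad $b_t^\theta\gets b_{t-1}^\theta+\sgn(S_t)(D_{t-1}^\theta-D_t^\theta)$
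\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{An Integral Test for Infinite Games}\label{sec:infinite}

\begin{theorem}[Integral test]\label{thm:test}
Let $g$ be a regular rate.
\begin{enumerate}
\item[(i)] If $\sum_t g(t)/t^{3/2}<\infty$, there is an adaptive adversary against which every randomized forecaster satisfies
\[
\lim_{t\to\infty}\smCE_t/g(t)=\infty\quad\text{almost surely}.
\]
Moreover, for every randomized forecaster there is a fixed infinite sequence on which $\EE[\smCE_t]/g(t)\to\infty$.
\item[(ii)] If $\sum_t g(t)/t^{3/2}=\infty$, there is a deterministic forecaster that satisfies
\[
\liminf_{t\to\infty}\smCE_t/g(t)=0\quad\text{on every outcome sequence}.
\]
\end{enumerate}
\end{theorem}

The series converges for $g(t)=\sqrt t/(\ln t)^{\alpha}$ exactly when $\alpha>1$. Since part (ii) holds on every sequence, it applies even to an adversary that sees the current prediction. Combining the theorem with Remark~\ref{rmk:dist} gives the following.

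\begin{corollary}[Calibration distance]\label{cor:dist}
Theorem~\ref{thm:test} holds with $\LowerCalDist_t$ in place of $\smCE_t$. It also holds with $\CalDist_t$, provided that $g(t)/t^{1/3}\to\infty$.
\end{corollary}

\paragraph{Proof Overview.}
A cost of $g(4^j)$ at time $4^j$ is produced by weight $g(4^j)/2^j$ on $\theta=2^{-j}$. These weights are summable exactly when the series converges, and in that case they can be scaled to fit the adversary's budget. When the series diverges, there is a measure of infinite mass whose cost is $o(g(t))$. A forecaster using this measure has a residual that either returns to $[-1,1]$ infinitely often or stays bounded.

\subsection{The Sharp Constant for Finite Games}\label{sec:finite}

For integers $1\le n<N$, define
\[
L=\ln(N/n),\qquad R_{n,N}=\min_{n\le t\le N}\frac{\smCE_t}{\sqrt t}.
\]
Thus $R_{n,N}$ is the best normalized error that the forecaster can show in the window, with the horizon chosen in hindsight.

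\begin{theorem}[Sharp constant]\label{thm:constant}
Fix $\epsilon>0$, and let $(n,N)$ run through any sequence of windows with $L\to\infty$ and $L=o(\sqrt n)$.
\begin{enumerate}
\item[(i)] There are adaptive adversaries such that $\PP\big(R_{n,N}\ge(c_*-\epsilon)/L\big)\to1$, uniformly over all randomized forecasters.
\item[(ii)] For all but finitely many of the windows, there is a deterministic forecaster with $R_{n,N}\le(c_*+\epsilon)/L$ on every outcome sequence.
\end{enumerate}
\end{theorem}

In the oblivious formulation of \citet{ji2026}, the window can start at the first round. The next corollary identifies what replaces their constant $9/155$ when the bound must hold at every horizon up to $T$.

\begin{corollary}[All horizons up to $T$]\label{cor:all}
As $T\to\infty$,
\[
\inf_{\cA}\ \max_{x\in\{0,1\}^T}\ \min_{1\le t\le T}\frac{\EE[\smCE_t]}{\sqrt t}=\frac{c_*+o(1)}{\ln T},
\]
whether the infimum is over randomized or over deterministic forecasters.
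\end{corollary}

\paragraph{Proof Overview.}
Use the logarithmic time $z=\ln(t/n)/L\in[0,1]$, and place weight $a(z)\,dz$ on the components with $1/\theta^2\approx t$. If the outcomes have variance $\sigma^2$ around time $t$, the cost is about $\sqrt{2\pi}\,\sigma a(z)\sqrt t/L$. While the residual stays positive, the mean drifts upward by $dq=a(z)\,dz$, and $\sigma^2=q(1-q)$. Keeping the cost at $c\sqrt t/L$ therefore requires $\sqrt{2\pi q(1-q)}\,dq=c\,dz$. For $c<c_*$, the mean is still below $1$ at $z=1$, and the adversary succeeds. For $c>c_*$, it reaches $1$ earlier, and the forecaster succeeds. The adversary uses a finite cutoff $k$, so that a forecaster cannot slow the clocks $V_t^\theta$ by holding a very large residual.

\subsection{When the Square-Root Rate Survives}\label{sec:survive}

The good horizons in Theorem~\ref{thm:test}(ii) can be made rare.

\begin{proposition}[Most horizons]\label{prop:most}
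For every $\eta\in(0,1/2)$, there is an adaptive adversary with the following property. Against every randomized forecaster, almost surely $\smCE_t\ge\sqrt{\eta t}/3200$ for all large $t$ outside $\bigcup_j(2^j,(1+\eta)2^j)$, a set of upper density at most $2\eta$.
\end{proposition}

They must also be paid for at other horizons. In particular, no deterministic forecaster guarantees both a uniform $O(\sqrt t)$ bound and $\liminf_t\smCE_t/\sqrt t=0$.

\begin{proposition}[Rate-optimal forecasters]\label{prop:optimal}
Let $K\ge1$, and suppose that a randomized forecaster has $\EE[\smCE_t]\le K\sqrt t$ for all $t$ on every fixed sequence. Then there is a fixed infinite sequence on which $\EE[\smCE_t]\ge e^{-100K^2}\sqrt t/1200$ for all $t\ge1$.
\end{proposition}

\section{Conclusion}

We determined how far the $\Omega(\sqrt T)$ lower bound for smooth calibration extends from one horizon to all horizons. The loss is described by an integral test in infinite games, and by the factor $c_*/\ln T$ in finite games. It arises because the adversary's mean must stay in $[0,1]$, so that all time scales draw on one bounded budget. We leave open the exact tradeoff between how low the error can fall at the good horizons and how high it must rise at the others, for which Proposition~\ref{prop:optimal} gives a first bound.

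\appendix

\section{Proofs of Main Results}\label{app:proofs}

We begin with the properties of Algorithm~\ref{alg:rule} that the proofs share. Each $P_t^\theta$ is increasing, with derivative $\theta D_t^\theta e^{-\theta|y|}$. We have $Q_t\le V_t^\theta\le t$, and $V_t^\theta=Q_t$ when $k=\infty$. Since $|b_t^\theta|\le1-D_t^\theta$,
\begin{equation}\label{eq:range}
|P_t^\theta(y)|\le1-D_t^\theta e^{-\theta|y|}\le\min\{1,\ \theta|y|+\theta^2t/2\}.
\end{equation}
Hence $P_t$ is well defined and $|q_t-1/2|\le\|m\|$. Writing $\Delta_s^\theta=D_{s-1}^\theta-D_s^\theta\ge0$, the updates give
\begin{equation}\label{eq:shift}
P_s^\theta(y)-P_{s-1}^\theta(y)=\sgn(S_s)\,\Delta_s^\theta\,e^{-\theta|y|}\qquad\text{whenever }y\sgn(S_s)\ge0 .
\end{equation}
Define the cost by $C_t=\sum_{s\le t}(I_s+J_s)$, where
\[
I_s=\int_{S_{s-1}}^{S_s}\big(P_{s-1}(y)-P_{s-1}(S_{s-1})\big)\,dy,\qquad
J_s=\int_0^{S_s}\big(P_s(y)-P_{s-1}(y)\big)\,dy .
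\]
By monotonicity and \eqref{eq:shift}, each of these equals the integral of the absolute value of its integrand over the unoriented interval. In particular, $C_t$ is nondecreasing.

\begin{lemma}[Cost]\label{lem:cost}
For every sequence of increments $d_s\in[-1,1]$ and every $t$, the following hold.
\begin{enumerate}
\item[(a)] $\sum_{s\le t}f(q_s)d_s\le|S_t|+C_t$ for every $1$-Lipschitz $f:\RR\to[-1,1]$.
\item[(b)] $\sum_{s\le t}(q_{t+1}-q_s)d_s\ge C_t$.
\item[(c)] $\displaystyle(1-e^{-k})\int e^{-\theta}\,\frac{1-D_t^\theta}{\theta}\,m(d\theta)\le C_t\le\int e^{2\theta}\,\frac{1-D_t^\theta}{\theta}\,m(d\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a $1$-Lipschitz $f:\RR\to\RR$, let $F_s=\int_0^{S_s}f(P_s(y))\,dy$. Then $F_0=0$ and
\[
F_s-F_{s-1}-f(q_s)d_s=\int_{S_{s-1}}^{S_s}\!\big(f(P_{s-1}(y))-f(q_s)\big)dy+\int_0^{S_s}\!\big(f(P_s(y))-f(P_{s-1}(y))\big)dy .
\]
Since $q_s=P_{s-1}(S_{s-1})$, the right side has absolute value at most $I_s+J_s$. If $|f|\le1$, then $|F_t|\le|S_t|$, and summing over $s$ proves (a). If $f$ is the identity, the right side equals $I_s+J_s$. Thus $\sum_{s\le t}q_sd_s=\int_0^{S_t}P_t(y)\,dy-C_t$, and
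\[
\sum_{s\le t}(q_{t+1}-q_s)d_s=C_t+\int_0^{S_t}\big(P_t(S_t)-P_t(y)\big)\,dy\ge C_t
\]
because $P_t$ is nondecreasing. This proves (b).

For (c), define $I_s^\theta$ and $J_s^\theta$ with $P^\theta$ in place of $P$, so that $I_s+J_s=\int(I_s^\theta+J_s^\theta)\,m(d\theta)$. Fix $\theta$ and $s$, and put $w=e^{-\theta|S_s|}$. By \eqref{eq:shift},
\[
J_s^\theta=(1-w)\Delta_s^\theta/\theta .
\]
Between $S_{s-1}$ and $S_s$, the derivative of $P_{s-1}^\theta$ is within a factor $e^\theta$ of $\theta D_{s-1}^\theta w$. Therefore
\[
e^{-\theta}\,\theta D_{s-1}^\theta w\,d_s^2/2\le I_s^\theta\le e^{\theta}\,\theta D_{s-1}^\theta w\,d_s^2/2 .
\]
Applying $ye^{-y}\le1-e^{-y}\le y$ with $y=\theta^2v_s^\theta/2\le\theta$ gives
\[
e^{-\theta}\,\theta D_{s-1}^\theta v_s^\theta/2\le\Delta_s^\theta/\theta\le\theta D_{s-1}^\theta v_s^\theta/2 .
\]
As $d_s^2\le v_s^\theta$, we get $I_s^\theta\le e^{2\theta}w\Delta_s^\theta/\theta$, and so $I_s^\theta+J_s^\theta\le e^{2\theta}\Delta_s^\theta/\theta$. If $\theta|S_s|\le k$, then $d_s^2=v_s^\theta$, so $I_s^\theta\ge e^{-\theta}w\Delta_s^\theta/\theta$ and $I_s^\theta+J_s^\theta\ge e^{-\theta}\Delta_s^\theta/\theta$. Otherwise $w<e^{-k}$, and $J_s^\theta\ge(1-e^{-k})\Delta_s^\theta/\theta$. Since $\sum_{s\le t}\Delta_s^\theta=1-D_t^\theta$, part (c) follows.
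\end{proof}

Applying part (a) to $f\circ\clip$ for $f\in\cF$ shows that, on every outcome sequence, the forecaster $\cA(m)$ satisfies
\begin{equation}\label{eq:forecaster}
\smCE_t\le|S_t|+C_t .
\end{equation}

For the lower bounds we use the tests $p\mapsto\alpha-p$ with $\alpha\in[0,1]$. Let
\[
\Phi_t=\max_{\alpha\in[0,1]}\sum_{s\le t}(\alpha-p_s)(x_s-p_s)\le\smCE_t .
\]
For fixed outcomes, $\Phi_t$ is a maximum of convex quadratics in the forecasts. We can therefore use the averaging argument of \citet{ji2026}. Given a randomized forecaster $\cA$, let $\bar\cA$ be the deterministic forecaster with predictions $\bar p_t=\EE_\xi[\cA_t(x_{<t};\xi)]$. By Jensen's inequality, on every fixed sequence $x$ and for every $t$,
\begin{equation}\label{eq:jensen}
\EE_\xi[\smCE_t(x,p)]\ge\Phi_t(x,\bar p).
\end{equation}

Let $\cG_t=\sigma(\xi,x_1,\ldots,x_t)$, so that $p_t$ and $q_t$ are $\cG_{t-1}$-measurable. Define $M_t=\sum_{s\le t}(q_s-p_s)d_s$.

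\begin{lemma}[Adversary]\label{lem:adv}
Let any randomized forecaster play against $\cB(m,k)$.
\begin{enumerate}
\item[(a)] $\Phi_t\ge C_t+M_t$ for all $t$.
\item[(b)] $\PP\big(\inf_{t\ge h}M_t<M_h-r\mid\cG_h\big)\le e^{-8r}$ for all integers $h\ge0$ and all $r>0$.
\item[(c)] $\EE[d_t^2\mid\cG_{t-1}]\ge1/4-(q_t-1/2)^2$. If $\|m\|\le1/4$, then $\PP(Q_t<t/8)\le e^{-t/128}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\alpha=q_{t+1}\in[0,1]$ and apply Lemma~\ref{lem:cost}(b). For (b), put $\beta=q_t-p_t$, so that $M_t-M_{t-1}=\beta(x_t-q_t)+\beta^2$. Hoeffding's lemma gives $\EE[e^{-8\beta(x_t-q_t)}\mid\cG_{t-1}]\le e^{8\beta^2}$. Hence $e^{-8M_t}$ is a nonnegative supermartingale, and (b) is Ville's maximal inequality. For (c), we have $\EE[d_t^2\mid\cG_{t-1}]=q_t(1-q_t)+\beta^2$. This is at least $3/16$ when $\|m\|\le1/4$, and the Azuma--Hoeffding inequality applies since $d_t^2\in[0,1]$.
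\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

\begin{proof}[Proof of part (i)]
Since $g$ is nondecreasing, convergence of the series implies $\sum_{j\ge1}g(4^j)/2^j<\infty$. Choose positive numbers $w_j\to\infty$ with $\sum_{j\ge1}w_jg(4^j)/2^j=1/4$. Let $m$ put mass $w_jg(4^j)/2^j$ at $\theta=2^{-j}$, and use the adversary $\cB(m,\infty)$.

By Lemma~\ref{lem:adv} and the Borel--Cantelli lemma, almost surely $\inf_tM_t>-\infty$ and $Q_t\ge t/8$ for all large $t$. For such $t$, choose $j$ with $4^{j-1}\le t<4^j$. At $\theta=2^{-j}$ we have $\theta^2Q_t/2\ge1/64$, so Lemma~\ref{lem:cost}(c) gives
\[
C_t\ge e^{-1}(1-e^{-1/64})\,w_jg(4^j)\ge e^{-1}(1-e^{-1/64})\,w_jg(t).
\]
Since $g(t)\ge g(1)>0$, it follows that $\Phi_t/g(t)\to\infty$ almost surely. This proves the first claim. For the second, apply this conclusion to $\bar\cA$, fix one sequence on which it holds, and use \eqref{eq:jensen}.
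\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Choice of the measure.} Set $g(0)=0$, and let $\hat g$ be the least concave majorant of $g$ on $\{0,1,2,\ldots\}$. Regularity gives $g(s)\le g(1)s$ and $g(s)\le g(t)(1+s/t)$ for all $s\ge0$ and $t\ge1$. Hence $\hat g(0)=0$ and $g\le\hat g\le2g$. The increments $\lambda_t=\hat g(t)-\hat g(t-1)$ are nonnegative and nonincreasing, and $\lambda_1>0$. Moreover,
\[
\infty=\sum_t\frac{\hat g(t)}{t^{3/2}}=\sum_s\lambda_s\sum_{t\ge s}t^{-3/2}\le3\sum_s\frac{\lambda_s}{\sqrt s}.
\]
Thus $g(t)\to\infty$ and $B_t=\sum_{s\le t}\lambda_s/\sqrt s\to\infty$. Put $\mu_t=\lambda_t/B_t$. This sequence is nonincreasing, tends to zero, and satisfies $\sum_{s\le t}\mu_s=o(g(t))$. Also $\sum_t\mu_t/\sqrt t=\infty$, because the terms with $t_1<t\le t_2$ add up to at least $1-B_{t_1}/B_{t_2}$.

Let $m$ put mass $\sqrt j\,(\mu_j-\mu_{j+1})$ at $\theta=1/\sqrt j$ for each $j\ge1$. Then
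\[
\int\theta\,m(d\theta)=\mu_1<\infty,\qquad\|m\|=\sum_j\mu_j\big(\sqrt j-\sqrt{j-1}\big)=\infty .
\]
We use the forecaster $\cA(m)$. Since $1-D_t^\theta\le\min\{1,\theta^2t\}$, Lemma~\ref{lem:cost}(c) gives
\[
C_t\le e^2\sum_j(\mu_j-\mu_{j+1})\min\{j,t\}=e^2\sum_{s\le t}\mu_s=o(g(t)).
\]
By \eqref{eq:forecaster}, it remains to show that $\liminf_t|S_t|<\infty$ on every sequence.

\emph{Control of the residual.} There is nothing to prove if $|S_t|\le1$ infinitely often. Otherwise, since $|d_t|\le1$, the sign of $S_t$ is constant from some round $n$ on. Suppose it is positive; the negative case is symmetric. As $D_n^\theta\ge e^{-n/2}$ and $\|m\|=\infty$, monotone convergence gives
\[
P_n(y)=P_n(0)+\int D_n^\theta(1-e^{-\theta y})\,m(d\theta)\to\infty\qquad(y\to\infty).
\]
Choose $y_0>0$ with $P_n(y_0)\ge1$. By \eqref{eq:shift}, $P_t(y_0)\ge1$ for all $t\ge n$. So whenever $t\ge n$ and $S_t\ge y_0$, the next prediction is $1$ and $S_{t+1}\le S_t$. Hence $0<S_t\le\max\{S_n,y_0+1\}$ for all $t\ge n$.
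\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

Limits in this subsection are taken along the given sequence of windows, so that $n\to\infty$ as well. All $o(1)$ terms are uniform in $t\in[n,N]$ and in the opponent's play.

For real $t>0$, put $z(t)=\ln(t/n)/L$. Given a bounded, uniformly continuous $a:\RR\to(0,\infty)$, define a measure on $(0,\infty)$ by
\[
m_a(d\theta)=\frac2L\,a\big(z(\theta^{-2})\big)\,\frac{d\theta}{\theta}.
\]
A change of variables gives, for $t_1\le t_2$,
\begin{equation}\label{eq:mass}
m_a\big([t_2^{-1/2},t_1^{-1/2}]\big)=\int_{z(t_1)}^{z(t_2)}a(z)\,dz .
\end{equation}
If $\psi\ge0$ and $\int_0^\infty\psi(y)\,dy/y<\infty$, then
\begin{align}
\int\psi(\theta\sqrt t)\,m_a(d\theta)&=\frac2L\int_0^\infty\psi(y)\,a\Big(z(t)-\frac{2\ln y}{L}\Big)\frac{dy}y\nonumber\\
&=\frac2L\bigg(a(z(t))\int_0^\infty\psi(y)\frac{dy}y+o(1)\bigg).\label{eq:local}
\end{align}
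The last step uses uniform continuity and dominated convergence. It is uniform over any family of functions $\psi$ dominated by a single such function. For $\beta\in(0,1]$, let $\psi_\beta(y)=(1-e^{-\beta y^2/2})/y\le\psi_1(y)$. Then
\begin{equation}\label{eq:psi}
\frac{1-e^{-\theta^2\beta t/2}}{\theta}=\sqrt t\,\psi_\beta(\theta\sqrt t),\qquad
2\int_0^\infty\psi_\beta(y)\frac{dy}y=2\int_0^\infty\beta e^{-\beta y^2/2}dy=\sqrt{2\pi\beta},
\end{equation}
where the second identity follows by integration by parts.

The next lemma allows a small extra measure $m'$, which is needed only for Corollary~\ref{cor:all}.

\begin{lemma}\label{lem:window}
Let $0<c<c_*$. There are constants $k<\infty$ and $\gamma>0$, and measures $m=m_{n,N}$, with the following property. Let $m'$ be any measures on $(0,1]$ with $\|m'\|=o(1)$. Then eventually $\|m+m'\|\le1/2-\gamma$, and against every forecaster the adversary $\cB(m+m',k)$ satisfies
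\[
\PP\big(C_t\ge c\sqrt t/L\ \text{ for all }n\le t\le N\big)\ge1-e^{-\Omega(n)} .
\]
\end{lemma}

\begin{proof}
\emph{Choice of the measure.} Fix $c'\in(c,c_*)$, and let $\rho(y)=\sqrt{1/4-y^2}$. Since $\int_0^{1/2}\rho=\pi/16=c_*/\sqrt{2\pi}$, the equation
\[
\int_0^{u(z)}\rho(y)\,dy=\frac{c'z}{\sqrt{2\pi}}
\]
defines an increasing function $u:[0,1]\to[0,1/2)$. Its derivative is $a(z)=c'/(\sqrt{2\pi}\,\rho(u(z)))$. Extend $a$ continuously to $\RR$, constant on each side of $[0,1]$. Let $k>2/\rho(u(1))^2$ be a large constant, and let $m$ be the restriction of $m_a$ to $[1/(k\sqrt N),\,k/\sqrt n]$. This interval eventually lies in $(0,1]$. By \eqref{eq:mass}, $\|m\|=u(1)+o(1)$, so we may take $\gamma=(1/2-u(1))/2$.

\emph{The clocks run fast enough.} Fix an integer $t\in[n,N]$ and write $\rho_t=\rho(u(z(t)))$. Suppose that $s\le t$ and $|S_{s-1}|\le2k^2\sqrt t$. Then \eqref{eq:range}, \eqref{eq:mass} and \eqref{eq:local} give
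\[
|q_s-\tfrac12|\le\|m'\|+m\big([t^{-1/2},1]\big)+\int_{\theta<t^{-1/2}}\Big(2k^2\theta\sqrt t+\frac{\theta^2t}2\Big)m(d\theta)\le u(z(t))+o(1).
\]
For $s\le t$, let $W_s=d_s^2$ if $|S_{s-1}|\le2k^2\sqrt t$, and $W_s=1$ otherwise. By Lemma~\ref{lem:adv}(c), $\EE[W_s\mid\cG_{s-1}]\ge\rho_t^2-o(1)$. Put $\beta_t=\rho_t^2-1/k>0$. Once the $o(1)$ term is below $1/(2k)$, the Azuma--Hoeffding inequality gives
\[
\PP\Big(\sum_{s\le t}W_s<\beta_tt\Big)\le e^{-t/(2k^2)} .
\]
Now let $\theta\ge1/(k\sqrt t)$. If $|S_{s-1}|>2k^2\sqrt t$, then $|S_s|>k^2\sqrt t$, so $\theta|S_s|>k$ and $v_s^\theta=1$. Thus $v_s^\theta\ge W_s$ in all cases. By a union bound over $t\ge n$, with probability $1-e^{-\Omega(n)}$ we have $V_t^\theta\ge\beta_tt$ for all $t\in[n,N]$ and all $\theta\ge1/(k\sqrt t)$.

\emph{The cost.} On this event, apply Lemma~\ref{lem:cost}(c), keeping only the part of $m$ on $[1/(k\sqrt t),k/\sqrt t]$. The integral of $\psi_\beta(y)/y$ outside $[1/k,k]$ is at most $2/k$. So \eqref{eq:local} and \eqref{eq:psi} yield
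\[
\frac{L\,C_t}{\sqrt t}\ge(1-e^{-k})\,e^{-k/\sqrt n}\Big(a(z(t))\big(\sqrt{2\pi\beta_t}-4/k\big)-o(1)\Big)\ge c'-O(1/k)-o(1).
\]
The last step uses $a(z(t))\sqrt{2\pi}\,\rho_t=c'$ and $\rho_t\ge\rho(u(1))>0$, and its implied constant depends only on $c'$. For $k$ large enough, the right side eventually exceeds $c$.
\end{proof}

\begin{proof}[Proof of part (i)]
We may assume $\epsilon<c_*$. Apply Lemma~\ref{lem:window} with $c=c_*-\epsilon/2$ and $m'=0$. By Lemma~\ref{lem:adv}(b), $\inf_tM_t\ge-\epsilon\sqrt n/(2L)$ except with probability $e^{-4\epsilon\sqrt n/L}=o(1)$. When both events hold, Lemma~\ref{lem:adv}(a) gives $\Phi_t\ge(c_*-\epsilon)\sqrt t/L$ throughout the window.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Choice of the measure.} Let $c=c_*+\epsilon/2$. For $\eta\in(0,1/2)$ and $y\ge0$, put $\rho_\eta(y)=\sqrt{(1/4-y^2)_++\eta}$. Fix $\eta$ so small that $\int_0^{1/2+\eta}\rho_\eta<c/\sqrt{2\pi}$. For $z\ge0$, define $u$ and $a$ by
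\[
\int_0^{u(z)}\rho_\eta(y)\,dy=\frac{cz}{\sqrt{2\pi}},\qquad a(z)=u'(z)=\frac{c}{\sqrt{2\pi}\,\rho_\eta(u(z))},
\]
and set $a(z)=a(0)$ for $z<0$. The function $a$ is continuous, and constant for large $z$, so it is bounded and uniformly continuous. By the choice of $\eta$, there is $z_1<1$ with $u(z_1)=1/2+\eta$. Put $\theta_0=(ne^{z_1L})^{-1/2}$, and let $m$ be the restriction of $m_a$ to $[\theta_0,n^{-1/2}]$. Then
\[
\|m\|=\tfrac12+\eta,\qquad 1/\theta_0=\sqrt N\,e^{-(1-z_1)L/2}=o(\sqrt N/L).
\]
Run the forecaster $\cA(m)$ on an arbitrary sequence. Let $\tau$ be the first $t\in[n,N]$ with $|S_t|\le1$, and let $\tau=N$ if there is none. We show that $\smCE_\tau\le(c+o(1))\sqrt\tau/L$.

\emph{The curve drifts to one side.} By \eqref{eq:local},
\[
\delta:=\int\frac{\theta^2n}{2}\,m(d\theta)=O(1/L).
\]
The residuals $S_n,\ldots,S_\tau$ all have the same sign. Hence, for every $0\le t\le\tau$, the terms of $b_t^\theta$ from rounds after $n$ have the sign of $S_t$, and
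\[
\sgn(S_t)\,b_t^\theta\ge(1-D_t^\theta)-2\big(1-D_{\min\{t,n\}}^\theta\big)\ge(1-D_t^\theta)-\theta^2n .
\]
Integrating, we obtain
\begin{equation}\label{eq:drift}
\sgn(S_t)\big(q_{t+1}-\tfrac12\big)\ge\int\big(1-e^{-\theta|S_t|-\theta^2Q_t/2}\big)\,m(d\theta)-2\delta\qquad(0\le t\le\tau).
\end{equation}

\emph{Case 1: $|S_\tau|>1$.} Here $\tau=N$. Let $K=\ln((1+2\eta)/\eta)>1$. If $|S_t|\ge K/\theta_0$, the right side of \eqref{eq:drift} is at least $1/2+\eta/2-2\delta$, which eventually exceeds $1/2$. The next prediction is then $\ind\{S_t>0\}$, and $|S_{t+1}|\le|S_t|$. Therefore $|S_N|\le K/\theta_0+1$. Lemma~\ref{lem:cost}(c) gives $C_N\le e^2\|m\|/\theta_0$. By \eqref{eq:forecaster}, $\smCE_N=O(1/\theta_0)=o(\sqrt N/L)$.

\emph{Case 2: $|S_\tau|\le1$.} Combine \eqref{eq:forecaster} and Lemma~\ref{lem:cost}(c) with \eqref{eq:local} and \eqref{eq:psi}. Since $\theta\le n^{-1/2}$ on the support of $m$ and $\sqrt\tau/L\to\infty$, we get, uniformly in $\beta\in(0,1]$,
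\begin{equation}\label{eq:case2}
Q_\tau\le\beta\tau\quad\Longrightarrow\quad\smCE_\tau\le\big(\sqrt{2\pi\beta}\,a(z(\tau))+o(1)\big)\frac{\sqrt\tau}{L}.
\end{equation}
Write $u_\tau=u(z(\tau))$. By the definition of $a$, it suffices to show that eventually $Q_\tau\le\rho_\eta(u_\tau)^2\,\tau$.

Taking $\beta=1$ in \eqref{eq:case2} shows that $\smCE_\tau=o(\tau)$. For binary outcomes, $d_s^2=p_s(1-p_s)+(1-2p_s)d_s$. The test $p\mapsto1/2-p$ belongs to $\cF$, so
\[
Q_\tau\le\sum_{s\le\tau}p_s(1-p_s)+2\,\smCE_\tau=\sum_{s\le\tau}p_s(1-p_s)+o(\tau).
\]
Let $r$ be the largest index in $\{0,\ldots,\tau\}$ with $Q_r\le\eta^2\tau/4$. Since $p_s(1-p_s)\le|d_s|$, the rounds $s\le r$ contribute at most $\sqrt{rQ_r}\le\eta\tau/2$ to the last sum. Round $r+1$ contributes at most $1/4$. For $r+2\le s\le\tau$ we have $Q_{s-1}>\eta^2\tau/4$, so \eqref{eq:drift}, \eqref{eq:mass} and \eqref{eq:local} give
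\[
|q_s-\tfrac12|\ge m\big([\tau^{-1/2},1]\big)-\int_{\theta\ge\tau^{-1/2}}e^{-\theta^2\eta^2\tau/8}\,m(d\theta)-2\delta\ge\min\{u_\tau,\tfrac12+\eta\}-o(1).
\]
For these rounds, $p_s(1-p_s)=(1/4-(q_s-1/2)^2)_+\le(1/4-u_\tau^2)_++o(1)$. Altogether,
\[
Q_\tau\le\big((1/4-u_\tau^2)_++\eta/2+o(1)\big)\tau ,
\]
which is eventually at most $\rho_\eta(u_\tau)^2\,\tau$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}

\begin{proof}
Put $\ell=\ln T$, $n=\lceil\ell^3\rceil$ and $N=T$. Then $L=(1-o(1))\ell=o(\sqrt n)$, and Theorem~\ref{thm:constant}(ii) gives the upper bound.

For the lower bound, fix $c\in(0,c_*)$ and a forecaster $\cA$. Let $h=\lceil\ell^{3/2}\rceil$, and let $m'$ be an atom of mass $\ell^{-1/8}$ at $\theta=h^{-1/2}$. Run the adversary of Lemma~\ref{lem:window} against $\bar\cA$; its means lie in $[\gamma,1-\gamma]$. Consider the event that
\[
x_t=\ind\{\bar p_t\le q_t\}\ \text{ for all }t\le h,\qquad M_t\ge M_h-1\ \text{ for all }t\ge h .
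\]
By Lemma~\ref{lem:adv}(b), its probability is at least $\gamma^h(1-e^{-8})=e^{-o(n)}$. For large $T$, it therefore intersects the event of Lemma~\ref{lem:window}. Fix a sequence in the intersection.

For $t\le h$, we have $(q_t-\bar p_t)d_t\ge0$ and $|d_t|\ge\gamma$. Hence $M_t\ge0$ for $t\le h$, and $M_t\ge-1$ for all $t$. Applying Lemma~\ref{lem:cost}(c) to the atom $m'$ gives, for $t\le h$,
\[
C_t\ge(1-e^{-k})\,e^{-1}\ell^{-1/8}\sqrt h\,\big(1-e^{-\gamma^2t/(2h)}\big)=\Omega(\ell^{-7/8}t),
\]
with a constant depending only on $c$. For large $T$, Lemma~\ref{lem:adv}(a) now covers all three ranges of $t$:
\begin{itemize}
\item if $t\le h$, then $\Phi_t\ge C_t\ge\sqrt t/\ell$;
\item if $h<t<n$, then $\Phi_t\ge C_h-1=\Omega(\ell^{5/8})\ge\sqrt t/\ell$;
\item if $n\le t\le T$, then $\Phi_t\ge c\sqrt t/L-1\ge(c-o(1))\sqrt t/\ell$.
\end{itemize}
None of these estimates depends on $\cA$. Since $c<c_*<1$ was arbitrary, \eqref{eq:jensen} completes the proof.
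\end{proof}

\subsection{Proofs of Propositions~\ref{prop:most} and~\ref{prop:optimal}}

\begin{proof}[Proof of Proposition~\ref{prop:most}]
We repeat the early-stopping device of \citet{qiao2021} and \citet{qiao2024} in each epoch $2^j<t\le2^{j+1}$ with $j$ large. Let $h=\lfloor\eta2^j\rfloor$. If $\smCE_{2^j}<\sqrt h/800$, the adversary first runs a fresh copy of $\cB(m,\infty)$ for $h$ rounds, where $m$ has mass $1/4$ at $\theta=h^{-1/2}$. By Lemmas~\ref{lem:cost}(c) and~\ref{lem:adv}, with probability $1-e^{-\Omega(\sqrt h)}$, some test has score at least
\[
\frac{1-e^{-1/16}}{4e}\sqrt h-\frac{\sqrt h}{400}\ge\frac{\sqrt h}{400}
\]
on these $h$ rounds. Since $\cF=-\cF$, its score on the earlier rounds is at least $-\smCE_{2^j}$.

Thus, unless the copy fails, some $f\in\cF$ has total score at least $\sqrt h/800$ at round $2^j$ or at round $2^j+h$. One of the tests $\max\{f,0\}$ and $\min\{f,0\}$ has at least half of this score. For the rest of the epoch, the adversary plays ones in the first case and zeros in the second, so that this score cannot decrease. By the Borel--Cantelli lemma, almost surely only finitely many copies fail. Finally, $h\ge\eta t/4$ throughout the epoch, so $\sqrt h/1600\ge\sqrt{\eta t}/3200$.
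\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
We play against $\bar\cA$. The constant tests show that its residual satisfies $|S_t|\le K\sqrt t$ on every sequence. Put $\Lambda=100K$, $w=e^{-\Lambda K}/4$ and $r_t=\sqrt{t+\Lambda^2}$, and define
\[
H_t(y)=\frac{wr_t}{\Lambda}\Big(\cosh\frac{\Lambda y}{r_t}-1\Big),\qquad q_{t+1}=\frac12+H_t'(S_t)\in\Big[\frac14,\frac34\Big].
\]
Choose $x_t=\ind\{\bar p_t\le q_t\}$. Then $(q_t-\bar p_t)d_t\ge0$ and $d_t^2\ge1/16$.

Let $G_s=(w/r_{s-1})\cosh(\Lambda S_s/r_{s-1})$. As $\Lambda\le r_{s-1}$, we have $H_{s-1}''\ge\Lambda G_s/e$ between $S_{s-1}$ and $S_s$. Taylor's theorem gives
\[
H_{s-1}(S_s)-H_{s-1}(S_{s-1})-(q_s-\tfrac12)d_s\ge\frac{\Lambda G_s}{32e}\ge KG_s .
\]
Since $|S_s|\le Kr_{s-1}$, the derivative of $(wr/\Lambda)(\cosh(\Lambda S_s/r)-1)$ in $r$ is at least $-Kr_{s-1}G_s$ for $r\ge r_{s-1}$. Also $r_s-r_{s-1}\le1/(2r_{s-1})$. Therefore $H_s(S_s)-H_{s-1}(S_s)\ge-KG_s/2$. Adding the two estimates gives
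\[
H_s(S_s)-H_{s-1}(S_{s-1})-(q_s-\tfrac12)d_s\ge KG_s/2\ge wK(r_s-r_{s-1}).
\]
Convexity of $H_t$ and $H_t(0)=0$ imply $(q_{t+1}-1/2)S_t\ge H_t(S_t)$. Summing over $s$ and taking $\alpha=q_{t+1}$ in $\Phi_t$, we obtain
\[
\Phi_t\ge\sum_{s\le t}(q_{t+1}-q_s)d_s\ge wK(r_t-\Lambda)=\frac{wKt}{r_t+\Lambda}\ge\frac{wK\sqrt t}{3\Lambda}=\frac{e^{-100K^2}}{1200}\sqrt t .
\]
The proposition follows from \eqref{eq:jensen}.
\end{proof}

\end{document}
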